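# Boundary Estimation With Infinitely Many Islands

Claude

*Autonomous unpublished manuscript*

Independent measurements are recorded at the $N$ nodes of a planar grid. They follow one unknown distribution inside a region and another outside it. A region bounded by one curve of finite length can be recovered on square grids with almost sure error $N^{-1/2+o(1)}$. We ask whether finite length is enough when it is shared among infinitely many curves, the region being in a typical position relative to the grid. Strong consistency survives, but the rate does not. The best possible exponent is $3/7$ along square grids. It is $2/5$ along rectangular grids, even asymptotically square ones. Both exponents are attained by the estimator of Carlstein and Krishnamoorthy, with any mean-dominant norm and one universal collection of candidates. No estimator does better, even with noiseless data. We also find the exact exponents when the $p$th powers of the lengths are summable, $0<p\le1$. The exponent $1/2$ returns precisely for $p\le6/7$ on square grids and for $p\le4/5$ on rectangular grids. The loss is caused by aliasing, which we control by a maximal inequality for pairs of nearby nodes.

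KEY WORDS: Aliasing; Divisor function; Finite perimeter; Grid; Mean-dominant norm; Strong consistency; Systematic sampling.

## 1. INTRODUCTION

### 1.1 The Statistical Problem

A boundary $\Theta$ divides $\mathcal U_2:=[0,1]^2$ into regions $\bar\Theta$ and $\underline\Theta$. The observation $X_i$ at grid node $i$ has distribution function $F$ if $i\in\bar\Theta$ and $G$ otherwise. An estimate $T$, with regions $\bar T$ and $\underline T$, is judged by the misclassified area
$$\partial(\Theta,T):=\min\{\lambda(\bar T\triangle\bar\Theta),\lambda(\underline T\triangle\bar\Theta)\},$$
where $\lambda$ is Lebesgue measure.

Carlstein and Krishnamoorthy (1992), henceforth CK, obtained almost sure rates for this problem. Their condition R.4 requires the grid cells meeting both regions to have small total area. Their Theorem 3 bounds that area by $18(L+1)/\min\{n_1,n_2\}$ for one curve of length $L$ on an $n_1\times n_2$ grid. This suggests that length governs the rate. But the "$+1$" is paid once per curve, so the bound is silent about infinitely many curves of finite total length. We determine the best almost sure rate for such boundaries.

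### 1.2 Distributional Assumptions

We require only that $F\ne G$ and that the observations on each grid be independent. Data from different grids may depend on each other in any way.

### 1.3 Grid Assumptions

The grid $I$ has nodes $(i_1/n_1,i_2/n_2)$, $1\le i_j\le n_j$, and size $N=|I|=n_1n_2$. Each node is the upper right corner of its own half-open *cell*. The grid is *square* if $n_1=n_2$. A family of grids is *thin* if $\sum_I|I|^{-\gamma}<\infty$ for every $\gamma>0$; repeated halving of the mesh gives an example.

The study window is laid over a region $\Omega\subset\mathbf R^2$ with its origin at $x$, so that
$$\bar\Theta:=(\Omega-x)\cap\mathcal U_2 .$$
The origin stays fixed as the grid varies. Our results hold for almost every $x$, as is appropriate for a survey whose origin is drawn at random. Example 2 shows that some origins must be excluded.

### 1.4 Boundaries

Let $0<p\le1$, and take countably many rectifiable Jordan curves $\Gamma$ whose lengths satisfy
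$$\sum_\Gamma L(\Gamma)^p<\infty .$$
Call their interiors *islands*. The set $\Omega$ of points lying in an odd number of islands is an *archipelago of order $p$*. The parity rule permits lakes, islands within lakes, and so on.

Every bounded planar set of finite perimeter agrees, up to a null set, with an archipelago of order 1 (Ambrosio, Caselles, Masnou, and Morel 2001). For almost every $x$ a null set contains no node of any grid, so our results cover all such sets.

### 1.5 Outline of the Article

Section 2 gives three examples. Section 3 defines the estimator and reviews earlier work. Section 4 states the results, and Section 5 applies them to the examples. The Appendix contains the proofs.

## 2. EXAMPLES

*Example 1. Finitely Many Curves.* The linear bisections, rectangular templates, and Lipschitz boundaries of CK are archipelagos with one island, once the curve is closed up outside the window.

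*Example 2. Islands at the Rationals.* CK observed that separating the rationals from the irrationals violates R.4. Here is a version with positive area. List the rational points of the plane. At step $j$, center an open disc at the first point not yet covered. Make its radius less than $10^{-j}$, its squared radius irrational, and its closure disjoint from the earlier closures. The union is an archipelago of every order. It is dense, so every cell meeting $\underline\Theta$ also meets $\bar\Theta$. Thus R.4 fails at every origin.

*Example 3. An Orchard.* A small field is divided into equal plots, and a tiny island (a "tree") stands at the center of each. If the grid is in step with the plots, then every node in the field lands on a tree. The data are then exactly those of a solid field.

## 3. THE BOUNDARY ESTIMATOR

### 3.1 The Basic Idea

Tiny islands have negligible area. They matter because a node that lands on one misrepresents its whole cell. Such nodes can be too numerous for the rates we seek (see Proposition 1). An isolated misleading node, however, is outvoted by its neighbors. We therefore classify small blocks of nodes together, and in the analysis we count *pairs* of misleading nodes within a block.

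### 3.2 Definition of the Estimator

Put $b:=\lceil(\log N)^2\rceil$. Split the rows, and likewise the columns, into consecutive runs of length at least $b$ and less than $2b$. This divides the cells into rectangular *blocks*. The candidates are all $T$ for which $\bar T$ is a union of some, but not all, of the blocks.

Let $\bar h_T$ and $\underline h_T$ be the empirical distribution functions of the two regions. The CK estimator $\hat\Theta_I$ is any maximizer of
$$D(T):=\lambda(\bar T)\lambda(\underline T)\,S\big(|\bar h_T(X_i)-\underline h_T(X_i)|:i\in I\big).$$
Here $S$ is a *mean-dominant norm*: it is symmetric, positively homogeneous, subadditive, monotone, equal to 1 at $(1,\dots,1)$, and at least the arithmetic mean. If $\min\{n_1,n_2\}<2b$, define $\hat\Theta_I$ arbitrarily.

The estimator uses no knowledge of $\Omega$, $p$, $x$, $F$, or $G$. For the Kolmogorov–Smirnov norm it is easy to compute. For each threshold $X_i$, collect the blocks whose empirical distribution function exceeds the pooled one there, and keep the best of these $N$ sets.

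### 3.3 Related Methods

The earlier results known to us are of three kinds:

(a) The boundary is regular, or regularity is imposed on its trace on the grid.

(b) The design is random, and the error is assessed at one sample size.

(c) The target is an integral rather than a set.

CK belongs to type (a). It extends the change point estimator of Carlstein (1988), whose seminorm formulation (Dümbgen 1991) we use below. Ferger (2004) continued the study of the CK model through set-indexed empirical processes. Korostelev and Tsybakov (1993), Mammen and Tsybakov (1995), and Hall and Raimondo (1998) gave rates for smooth boundaries. Sadhanala, Wang, and Tibshirani (2016) assumed a bound on the total variation of the values at the nodes, which finite length does not supply. Hu, Green, and Tibshirani (2022) is of type (b). They treated bounded functions of bounded variation and obtained squared error $N^{-1/2}$ in the plane, up to logarithms.

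Type (c) is the theory of shifted Riemann sums. Jessen (1934) proved almost everywhere convergence along nested grids. Marcinkiewicz and Zygmund (1937) and Ursell (1937) showed that it can fail along all grids, and Rudin (1964) showed this for indicator functions. Marcinkiewicz and Salem (1940) restored convergence under a smoothness condition in mean square. Our use of Parseval's identity with the divisor bound comes from this literature, as does the resonance behind Proposition 1. Periodicity is also a familiar hazard of forest surveys (Finney 1950).

The new ingredients here are the inequality for pairs (Lemma 2) and the construction that matches it.

## 4. THEORETICAL PROPERTIES OF THE BOUNDARY ESTIMATOR

### 4.1 Strong Rates

Define
$$\delta_k:=\frac{k(2-p)}{2k+p},\qquad k=2,3 .$$
For $p=1$ these are $\delta_2=2/5$ and $\delta_3=3/7$. We consider three families of grids, each with its own rate:

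(G.a) All grids, with $\varepsilon_I:=1/\min\{n_1,n_2\}+|I|^{-\delta_2}$.

(G.b) All square grids, with $\varepsilon_I:=|I|^{-1/2}+|I|^{-\delta_3}$.

(G.c) A given thin family, with $\varepsilon_I:=1/\min\{n_1,n_2\}$.

**Theorem 1** (Strong consistency). *Let $\Omega$ be an archipelago of order $p$, and fix one of the three families. For almost every $x$ with $0<\lambda(\bar\Theta)<1$, the following holds. For every $F\ne G$, every mean-dominant norm, and every $\gamma>0$,*
$$\partial(\Theta,\hat\Theta_I)=O(|I|^\gamma\varepsilon_I)\quad\text{as }|I|\to\infty\text{ in the family, with probability 1.}$$

### 4.2 Optimality

In the next result an estimator is any jointly measurable rule that assigns a partition to the data and the origin. It may use $F$, $G$, and $p$. The two distributions may have disjoint supports, so noiseless data are included.

**Theorem 2** (Lower bound). *Fix $0<p\le1$, $0<\alpha\le1/2$, distributions $F$ and $G$, estimators $\tilde\Theta_I$, and a function $\psi(N)\to\infty$. There is an archipelago of order $p$ such that, for almost every $x\in[0,\frac14]^2$, we have $0<\lambda(\bar\Theta)<1$ and, with probability 1,*
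$$\partial(\Theta,\tilde\Theta_I)\ge\varepsilon_I/\psi(|I|)$$
*along an infinite sequence of grids with $n_1/|I|^\alpha\to1$. Here $\varepsilon_I$ is as in (G.a). The same statement holds for square grids, with $\varepsilon_I$ as in (G.b).*

For comparison, consider the *pixel image*: the union of the cells whose nodes lie in $\bar\Theta$. Its area is a Riemann sum.

**Proposition 1.** *Let $\psi(N)\to\infty$. There is an archipelago of order 1 such that, for almost every $x\in[0,\frac14]^2$, the area of the pixel image exceeds $\lambda(\bar\Theta)$ by at least $|I|^{-1/3}/\psi(|I|)$ on infinitely many grids with aspect ratio at most $\psi(|I|)$. The same holds for square grids with $2/5$ in place of $1/3$.*

In the worst case, then, the estimator built from noisy data beats the noiseless pixel image by a power of $|I|$ (see Table 1).

*Table 1. Almost Sure Exponents for Finite Total Length and Aspect Ratio $|I|^{o(1)}$*

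| Method | Square grids | Rectangular grids |
|---|---|---|
| Best possible, attained by $\hat\Theta_I$ | $3/7$ | $2/5$ |
| Noiseless pixel image | at most $2/5$ | at most $1/3$ |

We do not determine the factor $|I|^{o(1)}$ between Theorems 1 and 2. Nor do we treat $p>1$ or higher dimensions.

## 5. EXAMPLES REVISITED

*Example 1. Finitely Many Curves.* On large grids every curve is "long" in the sense of Lemma 3, so no exceptional origins arise. The proof gives the familiar rate $|I|^\gamma/\min\{n_1,n_2\}$ along all grids, at every origin with $0<\lambda(\bar\Theta)<1$. By Theorems 1 and 2, this rate extends to all archipelagos of order $p$, at almost every origin, if and only if $p\le4/5$. On square grids the condition is $p\le6/7$.

*Example 2. Islands at the Rationals.* At $x=0$ every observation comes from $F$. The same is true of a second region built with much smaller discs, so no estimator is consistent for both. At almost every origin, however, Theorem 1 gives the rate of Example 1, although R.4 fails.

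*Example 3. An Orchard.* An informal count explains the exponents for $p=1$; Appendix A.2 makes it rigorous. Let the field have side $w$ and the plots side $1/\nu$. Bounded total length allows each tree a fraction $s\approx1/(\nu w^2)$ of the width of its plot. A grid with $\nu+q$ divisions stays in step across the field when $q\lesssim s/w$. Each such grid lands on the trees for a fraction of about $s^2$ of the origins.

There are about $s/w$ such square grids and $(s/w)^2$ rectangular ones. Most origins are therefore deceived by some grid when $w\approx s^3$ or $w\approx s^2$, respectively. The corresponding areas $w^2$ are $|I|^{-3/7}$ and $|I|^{-2/5}$.

This has a consequence for design. With $n_1\sim|I|^\alpha$, CK obtained all exponents below $\alpha$ for bisections and templates, which favors $\alpha=1/2$. Under finite length alone the exact exponent is $\min\{\alpha,2/5\}$. Raising $\alpha$ beyond $2/5$ gains nothing unless the grids are restricted further, for instance to exactly square grids or to a thin family.

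## APPENDIX: PROOFS

We move the grid instead of the region, so the nodes are $x+i$. Distances in the plane use the maximum norm, $\|t\|$ is the distance from $t$ to the nearest integer, and $\mathbf T:=\mathbf R/\mathbf Z$.

### A.1 Proof of Theorem 1

By translating $\Omega$, it suffices to treat $x\in\mathcal U_2$. For powers of two $M_1,M_2$, a *box* is the set of grids $n=(n_1,n_2)$ with $M_j\le n_j<2M_j$. Put $M:=M_1M_2$. In Lemmas 1 and 2 the constants are absolute, and we fix a box and a number $r$ with
$$M^{-3}\le r\le 1/(200\max\{M_1,M_2\}).\tag{1}$$
Put $\rho_j:=2M_jr$. A multiple of a Fejér kernel gives a trigonometric polynomial $\phi_j\ge0$ of degree at most $1/\rho_j\le M^3$, with $\phi_j(t)\ge1$ for $\|t\|\le3\rho_j$ and $\int\phi_j\le C\rho_j$.

Let $d_M$ be twice the largest number of divisors of a positive integer up to $M^4$. Then $d_M=M^{o(1)}$ (Hardy and Wright 1979, Theorem 315). A nonzero integer has at most $d_M$ representations $ql$ with $|q|\le M$ and $|l|\le M^3$. By Parseval and Cauchy–Schwarz, trigonometric polynomials $g_q$ of mean zero and degree at most $M^3$ therefore satisfy
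$$\Big\|\sum_{0<|q|\le M}g_q(q\,\cdot)\Big\|_2^2\le d_M\sum_q\|g_q\|_2^2 .\tag{2}$$

**Lemma 1.** *Let $B\subseteq\mathcal U_2$ be measurable, and assign measurably to each $x\in B$ a grid $n(x)$ in the box. Fix $n'$ in the box and $c\in\mathbf R^2$. For $z\in\mathbf T^2$ define*
$$h(z):=\lambda\{x\in B:\ \|(n_j(x)-n_j')z_j-n_j(x)x_j+c_j\|\le3\rho_j,\ j=1,2\}.$$
*Suppose that the average of $h$ over a set $E$ of positive measure is at least $\lambda(B)/u$. Then*
$$\lambda(B)\le Cd_M\,u\rho_1\rho_2\,\lambda(E)^{-1/2}.\tag{3}$$
*If $n'$ and all $n(x)$ are square, $\rho:=\rho_1=\rho_2$, and $u\rho$ is below a small absolute constant, then*
$$\lambda(B)\le Cu\rho^2+Cd_M\,u^2\rho^3\lambda(E)^{-1/2}.\tag{4}$$

*Proof.* For $f\ge0$ on $\mathbf T$ put
$$\mathcal M_jf(s):=\max_{M_j\le\nu<2M_j}\int f(t)\,\phi_j\big((\nu-n_j')t-\nu s+c_j\big)\,dt .$$
For $\nu=n_j'$ the integral is at most $\phi_j(c_j-n_j's)\|f\|_2$. For other $\nu$ it equals
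$$\hat\phi_j(0)\hat f(0)+\sum_{l\ne0}\hat\phi_j(l)\,\hat f\big(-l(\nu-n_j')\big)\,e^{2\pi\sqrt{-1}\,l(c_j-\nu s)} .$$
Since $|\hat\phi_j|\le C\rho_j$, the squared $L^2(ds)$ norms of these sums over $l\neq0$ add up, over $\nu\ne n_j'$, to at most $Cd_M\rho_j^2\|f\|_2^2$. Hence
$$\mathcal M_jf(s)\le\phi_j(c_j-n_j's)\|f\|_2+\mathcal R_jf(s),\qquad\|\mathcal R_jf\|_2\le Cd_M^{1/2}\rho_j\|f\|_2 .\tag{5}$$
In particular, $\|\mathcal M_jf\|_1\le Cd_M^{1/2}\rho_j\|f\|_2$.

Now put $f(z_1,x_2):=\mathcal M_2[\mathbf 1_E(z_1,\cdot)](x_2)$. By (5) and the Minkowski and Cauchy–Schwarz inequalities,
$$\int\|f(\cdot,x_2)\|_2\,dx_2\le Cd_M^{1/2}\rho_2\lambda(E)^{1/2}.$$
Therefore
$$\int_Eh\le\iint\mathcal M_1[f(\cdot,x_2)](x_1)\,dx_1\,dx_2\le Cd_M\rho_1\rho_2\lambda(E)^{1/2},$$
which gives (3).

For (4), write $n'=(\nu',\nu')$ and $B_\nu:=\{x\in B:n(x)=(\nu,\nu)\}$. Let $\mu_\nu$ be the image of Lebesgue measure on $B_\nu$ under $x\mapsto\nu x-c$ modulo 1. It has mass $\lambda(B_\nu)$ and density at most 1, and
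$$h(z)=\sum_\nu\mu_\nu\big((\nu-\nu')z+[-3\rho,3\rho]^2\big).$$
Let $\mu_{\nu j}$ be its $j$th marginal, and define
$$f_{\nu j}(t):=\min\{36\rho^2,\ \mu_{\nu j}([t-6\rho,t+6\rho])\},\qquad g_{\nu j}:=(6\rho)^{-1}f_{\nu j}*\phi_j .$$
The $\nu$th term of $h(z)$ is at most $f_{\nu j}(t)$ whenever $\|t-(\nu-\nu')z_j\|\le3\rho$. It is therefore at most $g_{\nu j}((\nu-\nu')z_j)$. Moreover, $0\le g_{\nu j}\le C\rho^2$ and $\int g_{\nu j}\le C\rho\lambda(B_\nu)$.

Separate the term $\nu=\nu'$ and the means of the other terms, and apply (2) to what remains. For each $j=1,2$ this gives
$$h(z)\le C\rho^2+C\rho\lambda(B)+|\omega_j(z_j)|,\qquad\|\omega_j\|_2^2\le Cd_M\rho^3\lambda(B).$$
We may thus replace $|\omega_j(z_j)|$ by $|\omega_1(z_1)\omega_2(z_2)|^{1/2}$, whose $L^4(\mathbf T^2)$ norm is $(\|\omega_1\|_2\|\omega_2\|_2)^{1/2}$. Averaging over $E$ and using Hölder's inequality,
$$\lambda(B)/u\le C\rho^2+C\rho\lambda(B)+C\lambda(E)^{-1/4}\big(d_M\rho^3\lambda(B)\big)^{1/2}.$$
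For small $u\rho$ the middle term is absorbed on the left, and (4) follows. ∎

Fix an integer vector $v$ with $1\le|v_j|\le V$ for $j=1,2$, and put $t(n):=(v_1/n_1,v_2/n_2)$. Given a finite set $A\subset\mathbf R^2$, call a node $z$ of grid $n$ *paired* if both $z$ and $z+t(n)$ are within distance $r$ of $A$.

**Lemma 2.** *Let $m$ be a positive integer, let $\#A\le um$, and put $\sigma:=ur\sqrt M$. Let $B$ be the set of $x\in\mathcal U_2$ at which some grid in the box has at least $2m$ paired nodes. Then*
$$\lambda(B)\le Cd_MV^2\sigma^2(M/m)^{1/2}.$$
*If only square grids are admitted and $\sigma$ is below a small absolute constant, then*
$$\lambda(B)\le Cd_MV^2\{\sigma^2+\sigma^3(M/m)^{1/2}\}.$$

*Proof.* We first discard clusters. Let $R:=\prod_j[-2V/M_j,2V/M_j]$. Call $y\in A$ *crowded* if $y+R$ contains more than $289V^2u$ points of $A$. If a node $z$ is within $r$ of a crowded point, then $z+2R$ contains more than $289V^2u$ points of $A$. Each point lies in $z+2R$ for at most $(16V+1)^2\le289V^2$ nodes of a given grid. So at most $m$ nodes are within $r$ of crowded points.

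For $x\in B$, let $n(x)$ be the first qualifying grid. Select $m$ of its paired nodes and an uncrowded point of $A$ within $r$ of each. By (1) these points are distinct. Call their set $A(x)$. All choices are from finite lists and can be made measurably.

Next we sort the grids by $t(n)$. Tile the plane with half-open squares $Q$ of side $r$, and put
$$B_Q:=\{x\in B:t(n(x))\in Q\},\qquad A_Q:=\bigcup_{x\in B_Q}A(x),\qquad u_Q:=\#A_Q/m .$$
If $y\in A_Q$, then some $y'\in A\cap(y+R)$ has $y'-y$ within $2r$ of a point of $Q$. A given pair $(y,y')$ serves at most 25 squares, and $y$ is uncrowded. Hence
$$u_Q\le u,\qquad\sum_Qu_Q\le CV^2u^2 .\tag{6}$$

Fix $Q$ with $\lambda(B_Q)>0$, and let $g(y):=\lambda\{x\in B_Q:y\in A(x)\}$. By Cauchy–Schwarz,
$$\int_{B_Q}\sum_{y\in A(x')}g(y)\,dx'=\sum_{y\in A_Q}g(y)^2\ge\frac{m^2\lambda(B_Q)^2}{\#A_Q}.$$
So for some $x'\in B_Q$ the average of $g$ over $A(x')$ is at least $\lambda(B_Q)/u_Q$. Define $h$ as in Lemma 1, using $B_Q$, $n':=n(x')$, and $c_j:=n_j'x_j'$.

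Let $x\in B_Q$, $n=n(x)$, and $y\in A(x)\cap A(x')$. Both $\|n_j(y_j-x_j)\|$ and $\|n_j'(y_j-x_j')\|$ are at most $\rho_j$, so
$$\|(n_j-n_j')y_j-n_jx_j+c_j\|\le2\rho_j .$$
Because $t(n),t(n')\in Q$ and $v_j\ne0$, we also have $|n_j-n_j'|\le4M_j^2r=2M_j\rho_j$. Moving $y_j$ by at most $1/(8M_j)$ therefore changes the left side by at most $\rho_j/4$. It follows that $h\ge g(y)$ on the rectangle centered at $y$ with half-sides $1/(8M_j)$.

The $m$ rectangles centered at the points of $A(x')$ are disjoint modulo 1. Indeed, each is within $1/(4M_j)$ of its own node in coordinate $j$, and the grid spacing exceeds $1/(2M_j)$. Their union $E$ has area $m/(16M)$, and the average of $h$ over it is at least $\lambda(B_Q)/u_Q$. Apply (3) or (4), and sum over $Q$ using (6). ∎

From now on, constants may depend on $\Omega$, $p$, and $\gamma$. Since $\partial\le1$, it suffices to consider grids with $N^{3\gamma}\varepsilon_I\le1$ and to bound the error there by $3\eta_I$, where
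$$\eta_I:=N^{2\gamma}\varepsilon_I\le N^{-\gamma}.$$
This proves Theorem 1 with $3\gamma$ in place of $\gamma$, and we then let $\gamma$ run through the positive rationals. Large grids of this kind have $\min\{n_1,n_2\}\ge2b$.

**Lemma 3.** *For almost every $x$ and all but finitely many of these grids, there are a set $\Omega'$ and a collection of good blocks such that:*

(i) *$\lambda(\Omega\triangle\Omega')\le\eta_I$, and the blocks that are not good have total area at most $\eta_I$;*

(ii) *each good block lies entirely inside or entirely outside $\Omega'$, and at most a fraction $C/\log N$ of its nodes lie in $\Omega\triangle\Omega'$.*

*Proof.* Fix a box. Let $\varepsilon$ be the value of the formula for $\varepsilon_I$ at $(M_1,M_2)$, so that $\varepsilon_I\le\varepsilon\le4\varepsilon_I$ in the box. Put
$$m:=\lceil M^{1+\gamma}\varepsilon\rceil,\qquad r_0:=m^{-1/p}.$$
Then $m\ge M^\gamma\max_jM_j\ge M^{1/2+\gamma}$ and $r_0\le1/m$. Call a curve and its island *long* if its length exceeds $r_0$, and *short* otherwise. Let $\Omega'$ be the archipelago formed by the long curves.

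An island of boundary length $L$ has area at most $L^2$ and lies within distance $L$ of every point of its curve. The short islands cover $\Omega\triangle\Omega'$, and their total area is at most $Cr_0\le Cm/M\le\eta_I$ for large $M$.

There are at most $Cr_0^{-p}=Cm$ long curves, of bounded total length. They can be cut into at most $Cm$ arcs of length at most $1/\max_jn_j$, each meeting at most nine cells. Discard the at most $Cm$ blocks that they meet. Every remaining block is connected, so it lies inside or outside $\Omega'$.

*Family (G.c).* Averaged over $x$, the number of nodes in short islands is at most $CN/m$. By Markov's inequality it exceeds $m$ only on a set of measure $CN/m^2\le CN^{-2\gamma}$. This is summable over a thin family. Apply Borel–Cantelli, and discard the at most $m$ blocks containing such nodes.

*Families (G.a) and (G.b).* Take $k=2$ and $k=3$, respectively. The islands with $L\le M^{-3}$ have total area at most $CM^{-3}$, and the grids in the box have at most $4M^2$ nodes altogether. Outside a set of origins of measure $C/M$, no node lies in these islands.

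Group the other short curves according to $L\in(r/2,r]$, where $r\in\{r_0,r_0/2,\dots\}$ and $r>M^{-3}$. There are at most $C\log M$ groups, and (1) holds for large $M$. Form $A_r$ by taking one point from each curve in the group. Then $\#A_r\le Cr^{-p}$, so we may use Lemma 2 with $u=Cr^{-p}/m$. Since $p\le1$,
$$\sigma=Cr^{1-p}\sqrt M/m\le Cm^{-1/p}\sqrt M\le CM^{-\gamma}.$$
Also $m\ge M^{1-\delta_k+\gamma}$ and $1-\delta_k=p(k+1)/(2k+p)$, so
$$\sigma^k(M/m)^{1/2}\le CM^{(k+1)/2}\,m^{-(2k+p)/(2p)}\le CM^{-\gamma}.$$

Apply Lemma 2 to every $r$ and every $v$, with $V:=2\lceil\log^2(4M)\rceil$. The exceptional origins have measure at most $M^{-\gamma+o(1)}+C/M$, which is summable over boxes. By Borel–Cantelli, almost every $x$ is exceptional for only finitely many boxes.

Discard each block that contains, for some $r$, two nodes within $r$ of $A_r$ lying in different rows and different columns. Such a block contains a paired node for some $(r,v)$. So at a nonexceptional origin at most $CmV^2\log M$ blocks are discarded. In a remaining block, any two nodes within $r$ of $A_r$ share a row or a column. They therefore all lie in one row or one column, and number at most $2b$. The fraction of the block's nodes in short islands is thus at most $C(\log M)/b\le C/\log N$.

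In every case a block has area at most $4b^2/N$. The discarded area is at most $C(\log N)^9m/N\le\eta_I$ for large $N$. ∎

**Lemma 4.** *Suppose that $x$ satisfies the conclusion of Lemma 3 and that $\theta_0:=\lambda(\bar\Theta)\in(0,1)$. With probability 1, $\partial(\Theta,\hat\Theta_I)\le3\eta_I$ for all but finitely many of these grids.*

*Proof.* Let $\bar T^*$ be the union of the good blocks inside $\Omega'$, in window coordinates. Then $\lambda(\bar T^*\triangle\bar\Theta)\le2\eta_I$.

For a block $\beta$, let $H_\beta$ be its empirical distribution function and $\theta_\beta$ the fraction of its nodes in $\bar\Theta$. Let $H$ and $\theta$ be the same quantities for the whole grid. By Lemma 3, $\theta_\beta\to1$ uniformly over the blocks of $\bar T^*$, and $\theta_\beta\to0$ uniformly over the other good blocks. Hence $\theta\to\theta_0$.

The formula $\|f\|_S:=S(|f(X_i)|:i\in I)$ defines a seminorm bounded by $\sup|f|$. Direct calculation gives
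$$D(T)=\|Z_T\|_S,\qquad Z_T:=\sum_{\beta\subseteq\bar T}\lambda(\beta)(H_\beta-H).$$

Put $\Delta:=F-G$ and $\tau:=1/\log N$. The empirical distribution function of $q$ iid observations has uniform error above $s$ with probability at most $2e^{-2qs^2}$ (Massart 1990). Apply this to the two subsamples in each block. Except with probability $4Ne^{-b^2\tau^2/2}$, every block satisfies
$$\sup|H_\beta-H-(\theta_\beta-\theta)\Delta|\le2\tau .\tag{7}$$
There are at most $N$ grids of size $N$, so these probabilities are summable. Thus (7) eventually holds, with probability 1.

Lemma 7 of CK states that $\mu:=\theta_0\int|\Delta|\,dF+(1-\theta_0)\int|\Delta|\,dG>0$. Mean dominance, Hoeffding's (1963) inequality, and Borel–Cantelli then give, eventually,
$$\|\Delta\|_S\ge N^{-1}\sum_i|\Delta(X_i)|\ge\mu/2 .$$
By (7), $Z_T$ is uniformly within $2\tau$ of $a_T\Delta$, where $a_T:=\sum_{\beta\subseteq\bar T}\lambda(\beta)(\theta_\beta-\theta)$. Here $|a_T|\le1$ and $a_{T^*}\to\theta_0(1-\theta_0)$. So eventually $D(\hat\Theta_I)\ge D(T^*)\ge c_1$ for a constant $c_1>0$.

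By the Hahn–Banach theorem there is a linear functional $\Lambda$ with $|\Lambda f|\le\|f\|_S$ and $\Lambda Z_{\hat\Theta_I}=D(\hat\Theta_I)$. It satisfies $|\Lambda\Delta|\ge c_1-2\tau$. For every union of blocks, including the two trivial ones,
$$\Lambda Z_T\le\|Z_T\|_S\le\Lambda Z_{\hat\Theta_I}.$$
Since $\Lambda Z_T$ is additive over blocks, the first region of $\hat\Theta_I$ contains every block with $\Lambda(H_\beta-H)>0$ and none with $\Lambda(H_\beta-H)<0$.

On good blocks, $|\theta_\beta-\theta|$ is bounded away from zero. By (7), the sign of $\Lambda(H_\beta-H)$ is eventually that of $(\theta_\beta-\theta)\Lambda\Delta$. Hence one of the two regions of $\hat\Theta_I$ agrees with $\bar T^*$ on every good block. This proves the lemma and Theorem 1. ∎

### A.2 Proof of Theorem 2

Take $k=2$ for rectangular grids. For square grids take $k=3$ and $\alpha=1/2$. Begin with the island $(\frac14,\frac12)^2$, and reserve disjoint open squares $R_\ell\subset(\frac12,1)^2$ of side $2^{-\ell-1}$, $\ell\ge1$. All of these lie in the window when $x\in[0,\frac14]^2$, and $0<\lambda(\bar\Theta)<1$ whatever is placed in the $R_\ell$.

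In $R_\ell$ we construct finitely many disjoint *switches*. These are sets of equal area $a_\ell$, each of which may be included in $\Omega$ or omitted. They will have three properties:

(S.a) Every choice of switches gives an archipelago of order $p$.

(S.b) Outside a set of origins of measure at most $17\cdot2^{-\ell}$, some grid $I_\ell(x)$ of the required kind has no node in at least $\ell$ of the switches.

(S.c) For this grid, $\ell a_\ell/8\ge\varepsilon_I/\psi(|I|)$.

Fix $\ell$. Let $M_1,M_2$ be integers, equal if $k=3$, with $M:=M_1M_2\to\infty$ and $M_1/M^\alpha\to1$. Limits below refer to $M\to\infty$. At each level we finally fix a sufficiently large $M$.

*Case 1: $\alpha\le\delta_k$.* The switches are $8\ell$ adjacent open rectangles of width $1/(4M_1)$ and height $2^{-\ell-1}$. They contribute at most $C\ell2^{-\ell p}$ to $\sum L^p$. At any origin, the columns of the grid $(M_1,M_2)$ meet at most $2\ell+1$ of them. Since $\varepsilon_I\le C/M_1$, all three properties hold for large $M$.

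*Case 2: $\alpha>\delta_k$.* Put
$$\kappa:=2^{-\ell},\qquad r:=M^{-(k+1)/(2k+p)},\qquad s_j:=rM_j,\qquad w_j:=\kappa s_j^k .$$
Then $r^{-p}=M^{1-\delta_k}$ and $w_1w_2=\kappa^2M^{-\delta_k}$. Also $s_j\le r^pM_j\to0$.

We claim that $w_jM_j\to\infty$. For $k=3$ this quantity equals $\kappa M^{(1-\delta_3)/2}$. For $k=2$ it equals $\kappa M_j^3M^{-6/(4+p)}$, and $\alpha>\delta_2\ge2/(4+p)$.

Place in $R_\ell$ a rectangular field made of $M_1^{-1}\times M_2^{-1}$ plots. Choose its sides at most $w_j$ and asymptotic to $w_j$, with the number of rows divisible by $\ell$. At the center of each plot put a tree, an open square of half-side $r$. Divide the field into $\ell$ equal open horizontal bands.

A switch is a band with its trees removed. Omitting it leaves the trees as islands, and including it makes the band a single island. The trees contribute at most $\kappa^2r^{-p}(8r)^p\le8\kappa^2$ to $\sum L^p$, and the bands contribute $o(1)$. This gives (S.a). Also $\ell a_\ell\sim\kappa^2M^{-\delta_k}$, which gives (S.c) for grids with $n_j\sim M_j$.

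For (S.b), let $y$ be the center of one tree, and put $K_j:=s_j/(4w_j)$. Then $K_j/M_j=r/(4w_j)=o(s_j)$. Suppose that
$$M_j\le n_j\le M_j+K_j,\qquad\|n_j(y_j-x_j)\|\le s_j/4,\qquad j=1,2 .\tag{8}$$
In coordinate $j$ there is then a grid line within $r/4$ of $y_j$. A node in the field lies $q$ steps from this line, where $|q|/n_j\le2w_j$. Its $j$th coordinate differs from $y_j+q/M_j$ by at most
$$\frac r4+\frac{|q|}{n_j}\cdot\frac{K_j}{M_j}\le\frac{3r}4 .$$
So every node in the field is on a tree, and no switch contains a node.

It remains to solve (8) for most $x$. For $x_j$ uniform on $[0,1]$, the event $\|\nu(y_j-x_j)\|\le s_j/4$ has probability $s_j/2$. The $l$th Fourier coefficient of an interval has modulus at most $1/(\pi|l|)$. By Parseval, the events for distinct $\nu,\nu'\in[M_j,M_j+K_j]$ have covariance at most
$$\frac{\gcd(\nu,\nu')^2}{3\nu\nu'}\le(K_j/M_j)^2=o(s_j^2).$$
The same relative bound holds for the events requiring both coordinates to succeed, since $x_1$ and $x_2$ are independent. By Chebyshev's inequality, the number $Y$ of successes satisfies $\mathbf P\{Y=0\}\le1/\mathbf EY+o(1)$.

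For $k=2$, treat each coordinate separately, with $\mathbf EY\ge K_js_j/2=1/(8\kappa)$. For $k=3$, require the same $\nu$ in both coordinates, with $\mathbf EY\ge K_1s_1^2/4=1/(16\kappa)$. Either way the failure probability is at most $16\kappa+o(1)$, which proves (S.b).

We finish by randomizing the target, a standard route to lower bounds for a single parameter (see Antos and Lugosi 1998). Set all switches by independent fair coins. Fix an origin satisfying (S.b), and select $\ell$ switches containing no node of $I_\ell(x)$. Their states are independent of the data on that grid.

Condition on those data, and take either region of the estimate. On each selected switch it errs by area at least $a_\ell/2$ with probability at least $1/2$, independently. Hoeffding's inequality, applied to both regions, gives
$$\mathbf P\{\partial(\Theta,\tilde\Theta_{I_\ell(x)})<\ell a_\ell/8\}\le2e^{-\ell/8}.$$
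By Fubini's theorem, there is one setting of the switches for which the corresponding conditional probabilities are summable in $\ell$ for almost every $x$. Almost every $x$ satisfies (S.b) for all large $\ell$. Borel–Cantelli and (S.c) complete the proof. ∎

### A.3 Proof of Proposition 1

Keep the first island, the squares $R_\ell$, and $\kappa=2^{-\ell}$. Now take $k=1$ for rectangular grids and $k=2$ for square grids. For a large integer $q=q_\ell$, put a tree of half-side $q^{-2}$ at each point of $q^{-1}\mathbf Z^2$ in the central square of $R_\ell$ with half its side. These trees have total boundary length $O(4^{-\ell})$ and area $O(q^{-2})$.

Let $J:=\lceil(q/\kappa)^{1/(k+1)}\rceil$. Dirichlet's approximation theorem gives integers $1\le l_j\le J^k$, equal if $k=2$, with $\|l_jqx_j\|\le1/J$. By a union bound, both exceed $\kappa J^k$ outside a set of origins of measure $4\kappa$.

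Take $n_j:=ql_j$. In coordinate $j$, each tree center is within $1/(Jn_j)<q^{-2}$ of a grid line, so every tree contains a node. The aspect ratio is at most $1/\kappa$. Up to factors depending on $\ell$, the size $N$ is $q^3$ for $k=1$ and $q^{10/3}$ for $k=2$. These trees therefore add at least $c_\ell N^{-1/3}$ or $c_\ell N^{-2/5}$, respectively, to the area of the pixel image, where $c_\ell>0$ does not depend on $q$.

The finitely many earlier squares contribute an error $O_\ell(N^{-1/2})$. Later trees can only enlarge the pixel image, and we choose their total area below $q^{-2}=o(N^{-1/2})$. Choose the $q_\ell$ successively and sufficiently large, and apply Borel–Cantelli. ∎
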